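# The Size of Worst-Case Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features summarize the future of a policy so that a new task can be evaluated without planning. Robust successor features extend this idea to transition kernels that are mixtures of $k$ base kernels, with the aim of unifying transfer and robust reinforcement learning. Their guarantee concerns a known target kernel, whereas a robust task specifies a whole ambiguity set. We determine the cost of closing this gap for rectangular ambiguity sets on the mixture weights.

Let $H$ be the effective horizon and $\epsilon$ the normalized accuracy. For every fixed $k\ge3$, we show that $\exp\Theta\big((\sqrt H/\epsilon)^{(k-2)/2}\big)$ policies are necessary and sufficient for Generalized Policy Improvement (GPI) to solve all robust tasks. No other representation has polynomial size either. At fixed accuracy, the worst-case values of one policy at one state take $\exp\Theta\big(H^{\min\{1,(k-2)/4\}}\big)$ bits, and we also determine the dependence on $\epsilon$. In contrast, polynomially many bits suffice if $k=2$, or if the adversary must use the same weights in every state.

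## 1 Introduction

A reinforcement learning (RL) agent that is moved to a new environment rarely knows the new dynamics exactly. A few observations leave it with a set of plausible models, and the shape of that set depends on what it happened to observe. Two lines of research address different parts of this situation.

*Transfer RL* prepares for many tasks in advance. Successor features (SFs) (Dayan, 1993; Barreto et al., 2017; Borsa et al., 2019) attach a summary to each state-action pair, from which the value of a new task can be read off. The size of the summary does not depend on the number of states.

*Robust RL* optimizes the worst case over a given ambiguity set. Dynamic programming solves this problem when the set is *rectangular*, meaning that the adversary chooses separately at each state-action pair (Iyengar, 2005; Nilim and El Ghaoui, 2005). Without rectangularity it is NP-hard in general (Wiesemann et al., 2013).

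Nikulski et al. (2026) propose *robust successor features* to join the two lines, for kernels that are linear in a weight vector $\mathbf p\in\mathbb R^k$. They motivate the framework with ambiguity sets, but their GPI bound assumes that $\mathbf p$ is given. It is natural to ask whether a compact summary can also deliver the worst case over a set of weights that is revealed at test time.

We show that this is possible for $k=2$ and impossible for every $k\ge3$. Our contributions are as follows:

- A **GPI bound for robust tasks**, in terms of a Hellinger distance between ambiguity sets (Theorem 1).
- **Matching bounds on the number of policies** that GPI needs (Theorem 2). The lower bound holds in an environment of polynomial size, even when every stored policy is evaluated exactly.
- **Matching bounds on the size of any representation** (Theorem 3, our main result). The lower bound holds with one action and one reward function, and allows arbitrary encoders and decoders.

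The bounds of Theorems 2 and 3 match up to a constant factor in the exponent, jointly in the horizon and the accuracy.

**Structure.** Section 2 gives the background. Section 3 defines the problem and treats the cases of polynomial size. Section 4 states the main theorems, Section 5 describes the hard environments, and Section 6 discusses their scope. Proofs are in Appendix A.

**Notation.** We write $\Delta_k$ for the probability simplex in $\mathbb R^k$ and $\|\cdot\|$ for the Euclidean norm. Square roots of vectors are taken entrywise. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the feature dimensions $k,d$ and a bound $A$ on the number of actions. They may change from line to line.

## 2 Preliminaries

This section fixes the model and recalls the work we build on. Appendix B covers further related work.

### 2.1 Linear Mixture MDPs

An *environment* consists of a finite state space $\mathcal S$, a set $\mathcal A$ of at most $A$ actions, base kernels $P_1,\dots,P_k$, reward features $\phi(s,a,s')\in\mathbb R^d$ of norm at most one, and a discount factor $\gamma$. Weights $\|\mathbf w\|\le1$ and $\mathbf p\in\Delta_k$ define the Markov decision process (MDP) with reward $\phi^\top\mathbf w$ and kernel $P_{\mathbf p}=\sum_ip_iP_i$. This is the class of Nikulski et al. in the case where every point of the simplex gives a valid kernel.

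We set $H=1/(1-\gamma)$ and assume $H\ge2$. **All returns are multiplied by $1-\gamma$**, so values lie in $[-1,1]$. Policies are stationary and may be stochastic.

### 2.2 Robust Successor Features

Fix reference weights $(\mathbf z,\mathbf q)$ and an optimal policy for them. The robust SFs form a matrix $\tau(s,a,\mathbf z,\mathbf q)\in\mathbb R^{k\times d}$. Its $i$-th row is the expected discounted sum of $\phi$ when the first transition follows $P_i$ and all later ones follow $P_{\mathbf q}$. On a new task $(\mathbf w,\mathbf p)$, the agent maximizes $\mathbf p^\top\tau\,\mathbf w$ over actions and references. Theorem 1 of Nikulski et al. bounds the resulting loss through the distances from $(\mathbf w,\mathbf p)$ to the references and the error in $\tau$.

### 2.3 Robust Reinforcement Learning

An *ambiguity set* is a nonempty compact convex set $\mathcal T\subseteq\Delta_k$. For example, Nikulski et al. (Section 2.3) describe uncertainty by budgets $\kappa_{s,a}$ around a nominal kernel $\bar P$. The weights that respect these budgets form the set

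$$\mathcal T=\{\mathbf p\in\Delta_k:\ \|P_{\mathbf p}(\cdot|s,a)-\bar P(\cdot|s,a)\|_\infty\le\kappa_{s,a}\ \text{ for all } s,a\}.\tag{1}$$

A *robust task* is a pair $\xi=(\mathbf w,\mathcal T)$. The adversary chooses a map $\sigma:\mathcal S\times\mathcal A\to\mathcal T$, and the transition from $(s,a)$ follows $P_{\sigma(s,a)}$. The worst-case value $Q^\pi_\xi$ is the minimum of the action value over $\sigma$. By robust dynamic programming, it is the fixed point of the monotone $\gamma$-contraction given by

$$Q^\pi_\xi(s,a)=\min_{\mathbf p\in\mathcal T}\sum_ip_i\sum_{s'}P_i(s'|s,a)\big[(1-\gamma)\phi(s,a,s')^\top\mathbf w+\gamma V^\pi_\xi(s')\big],\tag{2}$$

where $V^\pi_\xi(s)=\sum_a\pi(a|s)Q^\pi_\xi(s,a)$. The optimal value $Q^*_\xi=\max_\pi Q^\pi_\xi$ satisfies Eq. 2 with $V^*_\xi(s)=\max_aQ^*_\xi(s,a)$. One policy attains it at all states (Iyengar, 2005; Nilim and El Ghaoui, 2005).

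## 3 Worst-Case Successor Features

The robust SFs of a state do not determine its worst-case value. Consider one deterministic step from $s_0$, followed by two tosses of a coin with head probability $p_1$. Heads then tails leads to an absorbing state of value $1$, tails then heads to one of value $-1$, and the other outcomes to one of value $0$. The first two outcomes are equally likely under any fixed weights, so $\tau(s_0,a,\mathbf z,\mathbf q)=0$ for every reference. Yet if $p_1$ ranges over $[0.65,0.95]$, the worst-case value of $s_0$ is $-0.3\gamma^3$.

Something more must therefore be stored. We consider two options. The first keeps GPI and gives it exact worst-case evaluations for free.

**Definition 1 (Library size).** A set $\mathcal C$ of policies is *$\epsilon$-sufficient* if, for every robust task $\xi$, every policy

$$\pi(s)\in\arg\max_a\max_{\pi'\in\mathcal C}Q^{\pi'}_\xi(s,a)\tag{3}$$

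satisfies $V^*_\xi-V^\pi_\xi\le\epsilon$ at all states. Let $N(H,\epsilon)$ be the least $N$ such that every environment with horizon $H$ has an $\epsilon$-sufficient library of at most $N$ policies.

The second option allows any summary at all.

**Definition 2 (Representation size).** *Worst-case successor features of size $B$* consist of two arbitrary maps.

- The encoder receives an environment with horizon $H$, a pair $(s,a)$, and either a policy $\pi$ or the symbol $*$. It outputs $B$ bits.
- The decoder receives only these bits and a robust task $\xi$. It must output $Q^\pi_\xi(s,a)$, respectively $Q^*_\xi(s,a)$, to within $\epsilon$.

Let $B(H,\epsilon)$ be the least possible size.

The bits may describe a collection of matrices $\tau$, or the weights of a network that takes $\mathcal T$ as input. Both quantities are finite, because worst-case values depend continuously on the task. Let $h(\mathbf p,\mathbf q)=\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|$, and let $h(\mathcal T,\mathcal T')$ be the induced Hausdorff distance. For $\xi=(\mathbf w,\mathcal T)$ and $\xi'=(\mathbf z,\mathcal T')$, put

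$$\operatorname{dist}(\xi,\xi')=\|\mathbf w-\mathbf z\|+2\sqrt H\,h(\mathcal T,\mathcal T').$$

**Theorem 1.** *Let $\mathcal C$ consist of optimal policies for robust tasks $\xi_1,\dots,\xi_n$. For every robust task $\xi$ and state $s$, the policy of Eq. 3 satisfies*

$$V^*_\xi(s)-V^\pi_\xi(s)\le2\min_j\operatorname{dist}(\xi,\xi_j).$$

*The stored policy of the nearest task satisfies the same bound.*

**Proposition 1.** *Let $0<\epsilon\le1$, and restrict the ambiguity sets to convex hulls of at most $r$ points. Then $N_r=(C/\epsilon)^d(C\sqrt H/\epsilon)^{r(k-1)}$ policies suffice in Definition 1, and $N_r\log_2(C/\epsilon)$ bits suffice in Definition 2.*

For $k=2$ every ambiguity set is a segment, so both sizes are polynomial. This covers a single unknown slip probability, as in the gridworld of Nikulski et al.

For any fixed $k$, the case $r=1$ gives the value of a policy under every known $\mathbf p$. The same polynomial summary therefore gives the policy's mean value under any prior on $\mathbf p$. It also gives its *static* worst case, in which the adversary picks one $\mathbf p\in\mathcal T$ for all states.

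## 4 The Size of Worst-Case Successor Features

We now return to arbitrary ambiguity sets. Define

$$\alpha=\frac{k-2}{2},\qquad D(\epsilon)=\Big(\frac{\sqrt H}{\epsilon}\Big)^{\alpha}.$$

In both theorems, $k\ge3$, $d\ge1$ and $A\ge2$ are fixed, $H\ge2$ is arbitrary, and $0<\epsilon\le\epsilon_k$ for a constant $\epsilon_k>0$.

**Theorem 2.** *We have $\log N(H,\epsilon)=\Theta(D(\epsilon))$. The lower bound holds with two actions, one reward function, $O(H^2D(\epsilon))$ states, and ambiguity sets of the form of Eq. 1.*

The upper bound comes from applying Theorem 1 to a net of tasks. Hence neither a sharper analysis nor a better choice of policies can improve the exponent by more than a constant factor. The next theorem shows what can be gained by abandoning libraries.

**Theorem 3.** *We have*

$$\log B(H,\epsilon)=\Theta\left(H\log\Big(1+\min\Big\{\frac{D(\epsilon)}{H},\frac1\epsilon\Big\}\Big)\right).$$

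*The lower bound holds with one action, one reward function, and ambiguity sets of the form of Eq. 1. With two actions, it also holds if the decoder only has to output the action distribution of some $\epsilon$-optimal policy at one given state.*

For fixed $\epsilon$, the orders of growth are as follows.

| $k$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|
| $\log N$ | $O(\log H)$ | $H^{1/4}$ | $H^{1/2}$ | $H^{3/4}$ | $H$ | $H^{(k-2)/4}$ |
| $\log B$ | $O(\log H)$ | $H^{1/4}$ | $H^{1/2}$ | $H^{3/4}$ | $H$ | $H$ |

When $D(\epsilon)\le H$, the optimal exponent is that of a table with one entry for each distinguishable ambiguity set. When $k\ge6$, it is $\Theta(H\log(1/\epsilon))$. This is the exponent of a complete look-ahead tree with constant branching.

## 5 Hard Environments

This section describes the two constructions. The first makes the agent guess the shape of the ambiguity set. The second makes the adversary announce that shape and then checks the announcement.

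### 5.1 Common Setup

Take $d=1$ and $\mathbf w=1$; further reward features can be set to zero. A *sink of value $v$* is an absorbing state with reward $v$. All other rewards are zero. Where no choice is described, all actions have the same effect.

Let $0<\delta\le1/2$. Let $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^k$ be unit vectors whose entries sum to zero, with $|\mathbf u_l^\top\mathbf u_{l'}|\le1-\delta$ for $l\ne l'$. *Coin $l$* lands heads with probability $(1+u_{l,i})/2$ under $P_i$, and hence with probability $(1+\mathbf u_l^\top\mathbf p)/2$ under $P_{\mathbf p}$. Coin tosses are the only transitions that depend on $\mathbf p$.

For $x\in\{0,1\}^m$, define

$$\mathcal T_x=\Big\{\mathbf p\in\Delta_k:\ |\mathbf u_l^\top\mathbf p|\le\frac{1-\delta+\delta x_l}{k}\ \text{ for all }l\Big\}.\tag{4}$$

This is Eq. 1 around the uniform weights $\bar{\mathbf p}$, with budget $(1-\delta+\delta x_l)/(2k)$ at the states that toss coin $l$.

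The *test state* $t_l$ starts a run of $T=\lfloor H\rfloor$ tosses of coin $l$. The state records the time and the number of heads. The last toss leads to a sink of value $-1$ if there were at least $j=\lceil T(k+1)/(2k)\rceil$ heads, and to a sink of value $0$ otherwise. Lemma 4 shows that under $\mathcal T_x$,

$$V(t_l)=v-\Gamma x_l,\tag{5}$$

where $v$ and $\Gamma>0$ do not depend on $l$ or $x$.

Finally, let $m$ be even. Let $X\subset\{0,1\}^m$ be a code of at least $e^{m/16}$ words, each with $m/2$ ones, at pairwise Hamming distance at least $m/4$ (Lemma 5).

### 5.2 An Environment That Is Hard for Libraries

The initial state $s_0$ has two actions. The action *safe* leads to a sink of value $\gamma(v-9\Gamma/32)$. The action *go* leads to one of $s_1,\dots,s_m$, uniformly at random. At $s_l$, action $0$ leads to $t_l$ and action $1$ leads to a sink of value $v-\Gamma/2$.

Under $\mathcal T_x$, the best action at $s_l$ is $x_l$. GPI chooses *go* only if a single stored policy gets most of these actions right.

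### 5.3 An Environment That Is Hard for Every Representation

This environment has one action and hides a table $f:X\to\{0,1\}$. Let $R=34k^2+1$.

1. From the initial state, coin $1$ is tossed $Rm$ times. The state records all outcomes, with heads written as $1$.
2. The majority outcomes in the $m$ consecutive blocks of $R$ tosses form a word. Let $x'\in X$ be the nearest codeword, with ties broken by a fixed rule.
3. If $f(x')=1$, one further step leads to $t_l$, with $l$ uniform among the ones of $x'$. If $f(x')=0$, it leads to a sink of value $v$.

The tosses form a noisy channel, through which a rectangular adversary can send any codeword. Step 3 tests whether the adversary really has the larger budget where that codeword says it does. As a result, the worst-case value under $\mathcal T_x$ reveals $f(x)$.

## 6 Discussion

**Rectangularity.** The assumption that makes robust planning tractable is also what makes its values incompressible. Static worst-case values of a fixed policy have polynomial summaries, while rectangular ones do not.

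**Restricted ambiguity sets.** A compact method must limit the shapes it accepts. Proposition 1 shows that bounding the number of vertices is enough. Section 5.3 shows that $m$ independently adjustable budgets can cost $e^{m/16}$ bits, even with three base kernels.

**Number of features.** The theorems treat $k$ as a constant. When $k$ grows, libraries must be doubly exponential in $k$, already at constant horizon and accuracy (Remark 2).

**Limitations.** The constants in the exponents are not determined. The upper bounds use that the $P_i$ are kernels, so they do not cover signed transition features. The lower bounds apply to that larger class as well. The environment of Section 5.3 has exponentially many states in $m$, as it must in order to hold the table. Definition 2 excludes access to the model at test time, since an agent with such access could simply plan.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
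- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- L. Babai. Trading group theory for randomness. *STOC*, 1985.
- A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- D. Borsa et al. Universal successor features approximators. *ICLR*, 2019.
- K. Brantley, S. Mehri, G. Gordon. Successor feature sets: generalizing successor representations across policies. *AAAI*, 2021.
- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.
- J.-H. Cho, H. Zhang, S. Du, R. Dong, C. Wu. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967, 2026.
- P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 1993.
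- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- K. Engelen, S. Junges, G. A. Pérez, M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- L. Ge et al. Learning policy committees for effective personalization in MDPs with diverse tasks. arXiv:2503.01885, 2025.
- M. Gimelfarb, A. Barreto, S. Sanner, C.-G. Lee. Risk-aware transfer in reinforcement learning using successor features. *NeurIPS*, 2021.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- Z. Liu, P. Xu. Linear mixture distributionally robust Markov decision processes. arXiv preprint, 2025.
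- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- E. Nikulski, Y. Habib, V. Gomez, A. Jonsson, R. Moreno-Bote, J. Segovia-Aguas. Robust successor features. arXiv:2609.31016, 2026.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- C. Papadimitriou. Games against nature. *JCSS*, 1985.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.
- T. Zahavy et al. Discovering a set of policies for the worst case reward. *ICLR*, 2021.
- C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## Appendix A: Theoretical Results

We first bound the sensitivity of worst-case values (Lemma 1), which gives Theorem 1 and Proposition 1. We then count ambiguity sets (Lemmas 2 and 3) and verify the ingredients of the hard environments (Lemmas 4 and 5). Theorems 2 and 3 follow. Besides robust dynamic programming and textbook inequalities, we use three published results.

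**Fact 1** (Bronshtein, 1976). Let $n\ge1$, and let $\mathcal K_{n,L}$ be the class of convex functions on $[-1,1]^n$ that are $L$-Lipschitz and bounded by $L$ in absolute value. For $0<\eta\le1$, it can be partitioned into at most $\exp(C_{n,L}\,\eta^{-n/2})$ classes of sup-norm diameter at most $\eta$.

**Fact 2** (Maurer, 2016). Let $\mathcal G$ be a class of functions into $\mathbb R^q$, and let $F_1,\dots,F_M:\mathbb R^q\to\mathbb R$ be $1$-Lipschitz. For any points $\xi_1,\dots,\xi_M$ and independent uniform signs $e_j,e_{jl}$,

$$\mathbb E\sup_{g\in\mathcal G}\sum_je_jF_j(g(\xi_j))\le\sqrt2\ \mathbb E\sup_{g\in\mathcal G}\sum_{j,l}e_{jl}\,g_l(\xi_j).$$

A real-valued class *shatters* $\xi_1,\dots,\xi_M$ *with margin $\eta$* if there are levels $\theta_j$ such that, for every sign vector $e$, some $g$ in the class has $e_j(g(\xi_j)-\theta_j)\ge\eta$ for all $j$.

**Fact 3** (Alon et al., 1997; see Anthony and Bartlett, 1999, Theorem 12.8). Let $0<\eta\le1$ and $M\ge1$. Suppose a class of functions from an $N$-point set to $[-1,1]$ shatters no more than $M$ points with margin $\eta/4$. Then it has a sup-norm $\eta$-cover of cardinality at most $\exp(CM\log^2(2N/\eta))$, with $C$ absolute.

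**Lemma 1.** *For every policy $\pi$ and robust tasks $\xi,\xi'$, we have $\|Q^\pi_\xi-Q^\pi_{\xi'}\|_\infty\le\operatorname{dist}(\xi,\xi')$. The same bound holds for $V^\pi$, $Q^*$ and $V^*$.*

*Proof.* Replacing $\mathbf w$ by $\mathbf z$ changes every reward by at most $\|\mathbf w-\mathbf z\|$, so we may assume $\mathbf w=\mathbf z$. Put $h=h(\mathcal T,\mathcal T')$. Given an adversary $\sigma$ for $\mathcal T$, choose an adversary $\sigma'$ for $\mathcal T'$ within distance $h$ of $\sigma$ at every pair. Then

$$\sum_i\sqrt{\sigma_i(s,a)\,\sigma'_i(s,a)}\ge1-h^2/2\ge0.$$

Generate each transition by first drawing an index $i$ from the adversary's weights and then drawing from $P_i$. Let $\mu,\mu'$ be the two laws of the first $t+1$ transitions, including the indices. They differ only in the factors that draw the indices. Summing out the steps from last to first gives

$$\sum\sqrt{\mu\mu'}\ge(1-h^2/2)^{t+1}\ge1-(t+1)h^2/2.$$

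By Cauchy–Schwarz, $\|\mu-\mu'\|_1\le2\|\sqrt\mu-\sqrt{\mu'}\|\le2h\sqrt{t+1}$. By Jensen's inequality, the two values therefore differ by at most

$$(1-\gamma)\sum_{t\ge0}\gamma^t\,2h\sqrt{t+1}\le2h\sqrt H.$$

Minimize over $\sigma$, then exchange the roles of $\mathcal T$ and $\mathcal T'$. Averaging and maximizing preserve the bound. $\square$

### Proof of Theorem 1

Let $\pi_j$ be the stored policy for $\xi_j$, and let $U=\max_jQ^{\pi_j}_\xi$. By Eq. 3, $U(s,\pi(s))\ge V^{\pi_j}_\xi(s)$ for all $s$ and $j$. Hence the operator of Eq. 2 for $\pi$ maps $U$ to a function that dominates every $Q^{\pi_j}_\xi$, and so dominates $U$. Iterating the operator gives $Q^\pi_\xi\ge U$. Using Lemma 1 twice,

$$V^\pi_\xi\ \ge\ V^{\pi_j}_\xi\ \ge\ V^*_{\xi_j}-\operatorname{dist}(\xi,\xi_j)\ \ge\ V^*_\xi-2\operatorname{dist}(\xi,\xi_j).\qquad\square$$

### Proof of Proposition 1

The map $\mathbf p\mapsto\sqrt{\mathbf p}$ sends $\Delta_k$ into the unit sphere. So $(\Delta_k,h)$ has an $\eta$-net of at most $(C/\eta)^{k-1}$ points. Since $h^2$ is jointly convex, moving each of $r$ points by at most $\eta$ moves their convex hull by at most $\eta$.

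Take $\eta=\epsilon/(8\sqrt H)$, and take an $\epsilon/4$-net of reward weights. This gives an $\epsilon/2$-net of at most $N_r$ tasks. Theorem 1 provides the library. For the representation, store the value of each net task to within $\epsilon/2$ and apply Lemma 1. $\square$

To count all ambiguity sets, we must account for the stretching of $h$ near the boundary of the simplex. The next lemma shows that convex functions are cheaper to describe on a thin slab. This lets us handle the boundary without losing logarithmic factors.

**Lemma 2.** *Let $0<b\le1$ and $0<\eta\le b^2$. Then $\mathcal K_{n,L}$ can be partitioned into at most $\exp(C_{n,L}\sqrt b\,\eta^{-n/2})$ classes, such that functions in one class differ by at most $\eta$ on the slab $[-1,1]^{n-1}\times[-b,b]$.*

*Proof.* Constants in this proof depend on $n$ and $L$. For $b>1/16$ the claim follows from Fact 1, so assume $b\le1/16$.

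First apply Fact 1 at accuracy $b$. This is within the stated budget, since $\eta\le b^2$ implies $b^{-n/2}\le\sqrt b\,\eta^{-n/2}$. Inside one of these classes, let $\mathcal Y$ be a set of functions that are pairwise more than $\eta/2$ apart on the slab. It suffices to show $\log|\mathcal Y|\le C\sqrt b\,\eta^{-n/2}$, because a maximal such set is an $\eta/2$-cover on the slab.

Let $r=\lfloor b^{-1/2}\rfloor$. For $(f_1,\dots,f_r)\in\mathcal Y^r$, define on $[-1,1]^{n-1}\times[0,4r]$ the convex function

$$G(y,t)=\max_{1\le l\le r}\Big\{f_l\big(y,b(t-3l)\big)+(L+1)\,b\,(6lt-9l^2)\Big\}.$$

It is well defined because $4rb\le1$. Since $br^2\le1$, rescaling $t$ affinely to $[-1,1]$ places $G$ in $\mathcal K_{n,L'}$, with $L'$ depending only on $L$.

Suppose $|t-3l|\le1$ and $l'\ne l$, and put $\lambda=|t-3l'|\ge2$. Since $6lt-9l^2=t^2-(t-3l)^2$, term $l'$ minus term $l$ is at most

$$b+Lb(\lambda+1)-(L+1)\,b\,(\lambda^2-1)<0.$$

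So $G$ equals term $l$ on this range of $t$, and there it determines $f_l$ on the slab. Distinct tuples thus give functions $G$ that are more than $\eta/2$ apart. Fact 1 yields $|\mathcal Y|^r\le\exp(C\eta^{-n/2})$, which is the required bound. $\square$

**Lemma 3.** *Let $k\ge3$ and $0<\epsilon\le1$. The robust tasks can be partitioned into at most $\exp(CD(\epsilon))$ classes of $\operatorname{dist}$-diameter at most $\epsilon$.*

*Proof.* For $\eta=2^{-J}$, we partition the ambiguity sets into at most $\exp(C\eta^{-\alpha})$ classes of $h$-diameter at most $C\eta$. The lemma then follows by taking $\eta$ of order $\epsilon/\sqrt H$. The reward weights contribute a factor $(C/\epsilon)^d$, which is at most $\exp(CD(\epsilon))$.

*Cells.* Let $I_j=[4^{-j-1},4^{-j}]$ for $0\le j<J$, and let $I_J=[0,4^{-J}]$. A cell is the subset of $\Delta_k$ on which $p_{i_0}\ge1/k$ for one chosen index $i_0$, and $p_i\in I_{j_i}$ for each $i\ne i_0$. The cells are convex and cover $\Delta_k$.

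Fix a cell, and use the coordinates $y_i=4^{j_i}p_i\in[0,1]$ for $i\ne i_0$. Let $j_*=\max_ij_i$ be attained at $i_*$. Put $b=2^{-j_*/2}$, so that $\eta\le b^2$, and define

$$\|y\|_b=\max\Big\{b^2|y_{i_*}|,\ \max_{i\ne i_*}|y_i|\Big\}.$$

Take points $\mathbf p,\mathbf p'$ of the cell, with coordinates $y,y'$. The difference $|\sqrt{p_i}-\sqrt{p'_i}|$ is at most

- $2^{-j_i}|y_i-y'_i|$ if $j_i<J$;
- $\eta$ if $j_i=J$;
- $\sqrt k\sum_{l\ne i_0}4^{-j_l}|y_l-y'_l|$ if $i=i_0$.

Therefore

$$h(\mathbf p,\mathbf p')\le C\big(\|y-y'\|_b+\eta\big).\tag{6}$$

*One cell.* A nonempty intersection of an ambiguity set with the cell is a compact convex subset of $[0,1]^{k-1}$. On each facet of the cube $\{\|u\|_\infty\le1\}$, its support function belongs to $\mathcal K_{k-2,k}$. Classify these sets so that support functions in one class agree

- to within $\eta/b$ wherever $\|u\|_\infty=1$, using Fact 1;
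- to within $\eta$ wherever $\|u\|_\infty=1$ and $|u_{i_*}|<b$, using Lemma 2.

Add one class for the empty intersection. Since $\alpha\ge1/2$, the number of classes is at most $\exp(C\sqrt b\,\eta^{-\alpha})$.

The norm dual to $\|\cdot\|_b$ is $|u_{i_*}|/b^2+\sum_{i\ne i_*}|u_i|$. When $\|u\|_\infty=1$ it is at least $1$, and it is at least $1/b$ if also $|u_{i_*}|\ge b$. So support functions in one class differ by at most $\eta$ times the dual norm. Equivalently, the sets are within Hausdorff distance $\eta$ in $\|\cdot\|_b$. By Eq. 6, they are within $C\eta$ in $h$.

*All cells.* Classify an ambiguity set by its classes in all the cells. The resulting classes have $h$-diameter at most $C\eta$. At most $k(j+1)^{k-1}$ cells have $j_*=j$. The logarithm of the number of classes is therefore at most

$$C\eta^{-\alpha}\sum_{j\ge0}(j+1)^{k-1}2^{-j/4}\le C\eta^{-\alpha}.\qquad\square$$

**Lemma 4.** *For $k\ge3$, there is $c_k>0$ with the following property. Whenever $0<\epsilon\le c_k$ and $m\le c_kD(\epsilon)$, the parameters $\delta,\mathbf u_1,\dots,\mathbf u_m$ of Section 5.1 can be chosen so that Eq. 5 holds with $\Gamma\ge256\epsilon$.*

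*Proof.* Let $\delta=C_0\epsilon/\sqrt H$, where $C_0$ is chosen below. For $c_k$ small, $\delta\le1/(2\sqrt H)$.

The unit vectors with zero sum form a sphere of dimension $k-2$. Take a maximal family on it with $|\mathbf u_l^\top\mathbf u_{l'}|\le1-\delta$. The caps of Euclidean radius $\sqrt{2\delta}$ around the points $\pm\mathbf u_l$ cover the sphere. So the family has at least $c\,\delta^{-\alpha}\ge c_kD(\epsilon)$ members, and we keep $m$ of them.

The point $\bar{\mathbf p}+\frac{1-\delta+\delta x_l}{k}\mathbf u_l$ lies in $\mathcal T_x$ and makes constraint $l$ of Eq. 4 tight. Hence the largest head probability of coin $l$ is $\beta_{x_l}$, where

$$\beta_1=\frac{k+1}{2k},\qquad\beta_0=\beta_1-\frac{\delta}{2k}.$$

By backward induction, the value during a test is nonincreasing in the number of heads. So it is optimal for the adversary to maximize the head probability at every toss, and

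$$V(t_l)=-\gamma^T\Pr[\mathrm{Bin}(T,\beta_{x_l})\ge j].$$

This is Eq. 5. Differentiating the binomial tail in $\beta$ gives

$$\Gamma=\gamma^T\int_{\beta_0}^{\beta_1}T\,\Pr[\mathrm{Bin}(T-1,\beta)=j-1]\,d\beta.$$

On the range of integration, $\beta\in[1/2,2/3]$ and $|j-1-(T-1)\beta|\le2+\sqrt T$. Also $0\le j-1\le T-1$. By Stirling's formula, the probability is at least an absolute constant times $T^{-1/2}$. Since $\gamma^T\ge1/4$, we get $\Gamma\ge c\sqrt H\delta=cC_0\epsilon$, with $c$ independent of $C_0$. Choose $C_0=256/c$. $\square$

**Lemma 5** (Gilbert–Varshamov). *For even $m$, the code $X$ of Section 5.1 exists. Two distinct codewords share at most three quarters of their ones.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $m/8$ contains at most a fraction $e^{-m/16}$ of $\{0,1\}^{m/2}$. Greedy selection therefore gives at least $e^{m/16}$ words at pairwise distance at least $m/8$. Append to each word its complement. The resulting words have weight $m/2$ and distance at least $m/4$, so any two share at most $3m/8$ ones. $\square$

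### Proof of Theorem 2

*Upper bound.* Apply Lemma 3 at accuracy $\epsilon/2$, and store an optimal policy for one task in each class. By Theorem 1, this library is $\epsilon$-sufficient.

*Lower bound.* Let $m$ be the largest even integer allowed by Lemma 4. For $\epsilon_k$ small, $m\ge c_kD(\epsilon)/2$. Use the environment of Section 5.2, which has $O(mH^2)$ states.

Consider a policy that takes action $1$ at $s_l$ with probability $y_l$. Under $\mathcal T_x$, Eq. 5 gives

$$V^\pi(s_l)=\gamma\Big(v-\frac\Gamma2x_l-\frac\Gamma2|y_l-x_l|\Big).$$

For $x\in X$, averaging over $l$ gives

$$Q^\pi(s_0,\text{go})=\gamma^2\Big(v-\frac\Gamma4-\frac{\Gamma}{2m}\|y-x\|_1\Big),\qquad Q^\pi(s_0,\text{safe})=\gamma^2\Big(v-\frac\Gamma4-\frac\Gamma{32}\Big).$$

Each $y\in[0,1]^m$ is at $\ell_1$-distance less than $m/8$ from at most one codeword. If the library has fewer than $|X|$ policies, some $x\in X$ is therefore at distance at least $m/8$ from all of them. Under $\mathcal T_x$, every stored policy values *go* strictly below *safe*, so GPI chooses *safe*.

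The policy that chooses *go* and has $y=x$ is better by $\gamma^2\Gamma/32\ge2\epsilon$. Hence $N(H,\epsilon)\ge|X|\ge e^{m/16}$. $\square$

### Proof of Theorem 3

Write $D=D(\epsilon)$ and $\Lambda=\log(1+\min\{D/H,1/\epsilon\})$. We must show that $\log B=\Theta(H\Lambda)$. Bernoulli's inequality and $D\ge(H/\epsilon)^{1/4}$ give

$$H\Lambda\ \ge\ \log\big(1+\min\{D,H/\epsilon\}\big)\ \ge\ \tfrac14\log(H/\epsilon).\tag{7}$$

**Lower bound.**

*Parameters.* Sending a longer word discounts the tests more heavily, so we build the tests for the larger accuracy $\epsilon'=\epsilon e^{\Lambda/k}$. We have $\epsilon'\le\sqrt{2\epsilon}\le c_k$ for $\epsilon_k$ small. Since $\alpha/k\le1/2$ and $D\ge H(e^\Lambda-1)$,

$$D(\epsilon')\ \ge\ De^{-\Lambda/2}\ \ge\ 2H\sinh(\Lambda/2)\ \ge\ H\Lambda.$$

Let $m$ be the largest even integer not exceeding $H\Lambda\min\{c_k,1/(2Rk)\}$. By Eq. 7, $m\ge cH\Lambda$ for $\epsilon_k$ small. Lemma 4 provides $m$ tests with $\Gamma\ge256\epsilon'$. Put $\omega=\gamma^{Rm+1}$. From $\gamma\ge e^{-2/H}$ we get $\omega\ge\frac12e^{-\Lambda/k}$, and so

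$$\omega\Gamma\ge128\epsilon.\tag{8}$$

*Reading the table.* Fix $f$ and $x\in X$, and consider the environment of Section 5.3 under $\mathcal T_x$. Let $W(x')$ be the expected worst-case value of the state reached in step 3 when the decoded word is $x'$. The worst-case value of the initial state is

$$V_f(x)=\omega\min_\sigma\mathbb E_\sigma[W(x')].$$

If $f(x')=0$, then $W(x')=v$. If $f(x')=1$, then Eq. 5 gives $W(x')=v-\frac{2\Gamma}{m}\sum_lx_lx'_l$. Thus $W\le v$ always. By Lemma 5, $W(x')\ge v-3\Gamma/4$ for $x'\ne x$.

If $f(x)=0$, this last bound also holds for $x'=x$. Hence $V_f(x)\ge\omega(v-3\Gamma/4)$.

If $f(x)=1$, then $W(x)=v-\Gamma$. During block $l$, let the adversary use the weights $\bar{\mathbf p}+(2x_l-1)\mathbf u_1/(2k)$. They lie in $\mathcal T_x$ because $\delta\le1/2$. Each toss in the block then equals $x_l$ with probability $1/2+1/(4k)$, independently.

By Hoeffding's inequality, the majority of a block is wrong with probability at most $e^{-R/(8k^2)}\le1/64$. By Markov's inequality, fewer than $m/8$ majorities are wrong with probability at least $7/8$. In that event $x'=x$. Hence $V_f(x)\le\omega(v-7\Gamma/8)$.

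Let $\theta=\omega(v-13\Gamma/16)$. Using Eq. 8, we have shown

$$V_f(x)\ge\theta+8\epsilon\ \text{ if }f(x)=0,\qquad V_f(x)\le\theta-8\epsilon\ \text{ if }f(x)=1.\tag{9}$$

*Counting.* Neither $\theta$ nor the sets $\mathcal T_x$ depend on $f$. So any accurate encoding of the initial state determines $f$. There are $2^{|X|}$ tables, which gives $B\ge|X|\ge e^{m/16}$.

For the statement about actions, add a new initial state with two actions. One leads to the old initial state and the other to a sink of value $\theta$. Their values differ by at least $8\gamma\epsilon\ge4\epsilon$, and $f(x)$ decides which is better. An $\epsilon$-optimal policy gives the better action probability at least $3/4$, so it also reveals $f(x)$.

**Upper bound.** The idea is to tabulate values coarsely at depth $n$, and to show that each robust Bellman backup increases complexity by only a constant factor.

*Coarse tables.* Let $n=\lceil2H\Lambda\rceil$ and $\epsilon_0=\epsilon\gamma^{-n}/4$, so that $\epsilon_0\ge\epsilon e^{2\Lambda}/4$. If $\epsilon_0<1$, partition the tasks using Lemma 3 at accuracy $\epsilon_0$. Otherwise use a single class. Let $N_0$ be the number of classes. We claim that

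$$\log N_0\le CH\Lambda.\tag{10}$$

If $D/H>1/\epsilon$, then $\epsilon_0\ge1/(4\epsilon)\ge1$, so $N_0=1$. Otherwise $e^\Lambda=1+D/H$. Since $2\alpha\ge1$, we then have

$$\log N_0\le CDe^{-\Lambda}=CH(1-e^{-\Lambda})\le CH\Lambda.$$

Let $\mathcal G_0$ be the set of functions from tasks to $[-1,1]$ that are constant on each class. Every function $\xi\mapsto V^\pi_\xi(s)$ or $\xi\mapsto V^*_\xi(s)$ is within $\epsilon_0$ of a member of $\mathcal G_0$. This follows from Lemma 1 if $\epsilon_0<1$, and otherwise the zero function serves.

*Backups.* Let $\mathcal G_{t+1}$ be the convex hull of all functions of the form

$$(\mathbf w,\mathcal T)\mapsto\max_{a\le A}\ \min_{\mathbf p\in\mathcal T}\ \sum_ip_i\Big[(1-\gamma)\,\mathbf b_{a,i}^\top\mathbf w+\gamma\,g_{a,i}(\mathbf w,\mathcal T)\Big],\qquad\|\mathbf b_{a,i}\|\le1,\quad g_{a,i}\in\mathcal G_t.$$

These classes are convex, take values in $[-1,1]$, and do not depend on the environment.

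One application of Eq. 2, for a policy or for optimal control, turns state values in $\mathcal G_t$ into action values and state values in $\mathcal G_{t+1}$. Indeed, convexity absorbs the averages over next states and over $\pi$, and a single action is the case where all $a$ carry the same data. By contraction, every function to be encoded is within $\gamma^n\epsilon_0=\epsilon/4$ of a member of $\mathcal G_n$.

*Complexity.* For tasks $\xi_1,\dots,\xi_M$, let $\mathfrak R_t=\mathbb E\sup_{g\in\mathcal G_t}\sum_je_jg(\xi_j)$. Summing over the $N_0$ classes and applying Cauchy–Schwarz gives $\mathfrak R_0\le\sqrt{N_0M}$. For the linear functions $\mathbf b^\top\mathbf w$, the same quantity is at most $\sqrt M$.

Taking a convex hull does not change $\mathfrak R_t$. For each fixed task, the max-min above is a $1$-Lipschitz function of its $Ak$ bracketed terms. So Fact 2 gives

$$\mathfrak R_{t+1}\le\sqrt2\,Ak\big((1-\gamma)\sqrt M+\gamma\mathfrak R_t\big),\qquad\text{and hence}\qquad\mathfrak R_n\le(2Ak)^n\sqrt{N_0M}.$$

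If $\mathcal G_n$ shatters these tasks with margin $\epsilon/16$, then $\mathfrak R_n\ge M\epsilon/16$. This forces

$$M\le M_0:=256\,(2Ak)^{2n}N_0/\epsilon^2.$$

*Encoding.* Apply Lemma 3 at accuracy $\epsilon/4$, and choose one representative task in each of the $N_1\le e^{CD}$ classes. By Fact 3, the restriction of $\mathcal G_n$ to the representatives has an $\epsilon/4$-cover whose members can be indexed with $CM_0\log^2(8N_1/\epsilon)$ bits.

The encoder stores the index of a member that is within $\epsilon/2$ of the true values at all representatives. The decoder evaluates this member at the representative of the queried task. By Lemma 1, the error is at most $3\epsilon/4$. Eqs. 7 and 10 now give

$$\log B\le C\big(n+\log N_0+\log(H/\epsilon)\big)\le CH\Lambda.\qquad\square$$

**Remark 1 (Real-valued features).** Unlimited precision does not help a linear read-out. Suppose values are predicted to within $\epsilon$ by $\psi^\top\zeta(\xi)$, where $\psi\in\mathbb R^q$ depends on the environment and $\zeta$ is any fixed embedding of tasks. By Eq. 9, this $q$-dimensional space of functions shatters $|X|$ tasks. Hence $q\ge|X|$.

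**Remark 2 (Growing $k$).** Let $k\ge12$ be even and $\epsilon<2^{-10}$. Lemma 5, applied with length $k$, provides an even number $m\ge e^{k/16}/2$ of codewords $\mathbf y_l\in\{0,1\}^k$. Let coin $l$ have head probability $\mathbf y_l^\top\mathbf p$, and set

$$\mathcal T_x=\{\mathbf p\in\Delta_k:\ \mathbf y_l^\top\mathbf p\le(3+x_l)/4\ \text{ for all }l\}.$$

Constraint $l$ is tight at the feasible point $2\mathbf y_l/k$ if $x_l=1$. If $x_l=0$, it is tight at the midpoint of $2\mathbf y_l/k$ and $\bar{\mathbf p}$, which is feasible. A test that tosses once, with heads leading to the sink of value $-1$, therefore satisfies Eq. 5 with $\Gamma=\gamma/4$. The proof of Theorem 2 then gives $N(H,\epsilon)\ge\exp(e^{k/16}/32)$ for every $H\ge2$.

## Appendix B: Related Work

The closest work is that of Nikulski et al. (2026), whose model and motivation we adopt. Their GPI theorem concerns a different decision rule and a known target kernel, and our results do not contradict it. Ambiguity sets on mixture weights were studied by Liu and Xu (2025) for a single robust task. SFs have also been extended to risk-sensitive objectives (Gimelfarb et al., 2021), to worst-case rewards (Zahavy et al., 2021), and to sets of policies (Brantley et al., 2021).

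Several recent papers ask how much must be stored for transfer. Ge et al. (2025) and Cho et al. (2026) study coverings of families of ordinary tasks. Engelen et al. (2026) study policy portfolios for a given robust MDP and the associated computational problems. Zheng et al. (2026) show that exact forward-backward representations for all rewards need dimension at least $|\mathcal S||\mathcal A|$. Theorem 3 instead concerns approximate values, a single reward, and arbitrary decoders. We know of no earlier size bounds for transfer across ambiguity sets.

The proofs use several established ideas. Theorem 1 combines the GPI argument of Barreto et al. (2017) with the standard chain rule for the Hellinger distance (see, e.g., Foster et al., 2021). The sets in Eq. 4 adapt the cap construction behind the entropy of convex bodies (Dudley, 1974; Bronshtein, 1976). Treating an optimizing player as a prover checked by random tests goes back to Papadimitriou (1985) and Babai (1985). The backup-by-backup estimate in Theorem 3 follows the Rademacher analysis of neural networks (Bartlett and Mendelson, 2002). It takes the place of sparse sampling (Kearns et al., 2002), whose branching factor grows with $H/\epsilon$ and would add a logarithm to the exponent.
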